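\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\be}{\mathbf{e}}
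\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Optimal Shrinkage versus Diagonal Loading: Finite-Sample SINR Bounds for Gaussian Interference of Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive detector must suppress $p$-dimensional interference using $n$ training snapshots, often with $n<2p$. We study the best attainable signal-to-interference-plus-noise ratio (SINR) for complex Gaussian interference and a uniformly random steering vector, at finite $n$ and $p$ and for every positive-definite covariance. For $n+1\ne p$, a closed-form shrinkage statistic has weak-signal SINR within a factor $1+5|n+1-p|^{-2/3}$ of that of every unitarily invariant statistic, including those that know the population eigenvalues (Theorem~1). The optimal mean SINR is given by an explicit function of these eigenvalues, up to absolute constant factors and a bounded shift in $n$ (Theorem~2). With $\rho=\min(n/p,p/n)$, optimally tuned diagonal loading is within a factor $1+\log\frac1{1-\rho}$ of that optimum, and for $n<p$ null-space projection is within $\frac1{1-\rho}$ (Theorem~3). These two comparisons assume $|n-p|\ge k\ge10$, give the classical filter $k$ extra snapshots, and hold up to a factor $1+O(1/k)$. The logarithm is necessary: at $n=p$ the shrinkage oracle can beat every loading level by a factor of order $\log p$ (Theorem~4).
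\end{abstract}

\section{Introduction}
\IEEEPARstart{H}{ow} much interference can be removed with a given amount of training data is a basic question in space-time adaptive processing (STAP). Reed, Mallett, and Brennan (RMB) answered it for $n\ge 2p$, where $n$ is the number of snapshots and $p$ is their dimension. In that range, inverting the sample covariance matrix comes within about 3~dB of the clairvoyant SINR, whatever the covariance is \cite{rmb}. With fewer snapshots, the customary remedies are diagonal loading \cite{carlson,mestre} and projection onto the null space of the data \cite{hung}.

Robinson, Malinas, and Hero \cite{rmh} proposed a benchmark for this regime. For a random steering vector they identified the best filter built on the sample eigenvectors, the \emph{shrinkage oracle}. They showed that a Ledoit--Wolf estimator \cite{lp,lw20} matches it under a spiked model as $p/n\to\gamma\ne1$. They left open general spectra, an unknown noise floor, the case $\gamma\approx1$, and the rate of convergence. Optimality was later extended to spectra in a fixed compact subset of $(0,\infty)$ \cite{rmh2}, and polynomial approximations to the oracle were developed in that setting \cite{bdp}. Rates are known for bounded spectra satisfying regularity conditions \cite{linpan,roblat}. Converse bounds over all filters are known for fixed $p$ and $n\to\infty$ \cite{ccs}.

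Unlike the RMB rule, these results are not uniform in the covariance, which in radar can have a very large condition number. They also do not bound the advantage of the oracle over the filters already in use. We address both points, for Gaussian interference and the steering-vector model of \cite{rmh}:
\begin{itemize}
\item Theorem~\ref{thm:stein} gives a closed-form statistic whose weak-signal SINR is within a factor $1+5|n+1-p|^{-2/3}$ of the best invariant statistic, for every covariance and all $n\ne p-1$. Its loss therefore vanishes even when $p/n\to1$, provided $|n-p|\to\infty$.
\item Theorem~\ref{thm:law} evaluates the optimal mean SINR, up to absolute constants and a bounded shift in $n$.
\item Theorem~\ref{thm:loading} limits the gain of any equivariant filter over optimally tuned loading to $1+\log\frac1{1-\rho}$, where $\rho=\min(n/p,p/n)$. It also gives a mirror image of the RMB rule for $n<p$. Both bounds allow $k\le|n-p|$ extra snapshots and a factor $1+O(1/k)$.
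\item Theorem~\ref{thm:sharp} shows that the bound for loading has the right order as $\rho\to1$ and, for $n>p$, the right first-order term as $\rho\to0$.
\end{itemize}
The proofs identify the optimal weak-signal SINR with the Fisher information of a Gaussian mixture. Log-convexity of that mixture takes the place of the usual regularity assumptions.

Section~\ref{sec:background} sets up the model and the benchmarks. Section~\ref{sec:optimal} treats the closed-form statistic, and Section~\ref{sec:performance} analyzes the optimal SINR and the classical filters. Section~\ref{sec:examples} contains the examples that prove sharpness, and Section~\ref{sec:conclusion} lists open questions.

\section{Background}\label{sec:background}
Let $\bR$ be any $p\times p$ positive-definite matrix, with eigenvalues $t_1,\dots,t_p$. We observe a return $\bx\sim\mathcal{CN}(\theta\bs,\bR)$ and test $\theta=0$ against $\theta\neq0$. The training matrix $\bX_n$ has $n$ independent $\mathcal{CN}(\mathbf 0,\bR)$ columns, independent of $\bx$. We put $\bS_n=\bX_n\bX_n'$, where the prime is the conjugate transpose. As in \cite{rmh}, the known steering vector $\bs$ is uniform on the unit sphere and independent of the interference. Logarithms are natural, and $C$ denotes an absolute constant whose value may change.

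A filter is \emph{equivariant} if applying one unitary matrix to the data and to $\bs$ applies the same matrix to the filter. A statistic is \emph{invariant} if this operation leaves it unchanged. To cover such procedures and others at once, we let the true covariance be $\bR_U=\bU\bR\bU'$, with $\bU$ Haar distributed, and let competing procedures know $\bR$ but not $\bU$. For equivariant filters and invariant statistics, which include all those we propose, averaging over $\bU$ has no effect, and we may take $\bU=\bI$. Expectations are under $\theta=0$.

The \emph{mean SINR} of a filter $\bw=\bw(\bX_n,\bs)$ is
\[
p\,\E\frac{|\bw'\bs|^2}{\bw'\bR_U\bw}.
\]
Its clairvoyant value is $\tr\bR^{-1}$. For $\bw=\bA\bs$, the criterion optimized in \cite{rmh} is $(\tr\bA)^2/\tr(\bA^2\bR)$, divided by $\tr\bR^{-1}$. Let $\bu_1,\dots,\bu_p$ be an eigenbasis of $\bS_n$, chosen uniformly within the null space. Among matrices $\bA$ diagonal in this basis, the ratio is maximized by the shrinkage oracle, with value $\sum_i1/d_i$, where $d_i=\bu_i'\bR\bu_i$.

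\begin{definition}
The \emph{optimal SINR} $O_n$ is the larger of $\E\sum_i1/d_i$ and the supremum of the mean SINR over all filters.
\end{definition}

An upper bound on $O_n$ thus applies both to the oracle and to all equivariant filters. In the other direction, suppose that $\bA$ is Hermitian, equivariant, and scalar on each eigenspace of $\bS_n$. By Cauchy--Schwarz,
\[
\sigma(\bA):=\frac{(\E\tr\bA)^2}{\E\tr(\bA^2\bR)}
\]
is a lower bound both for the mean SINR of $\bA\bs$ and for $\E\sum_i1/d_i$.

For statistics that are nonlinear in $\bx$, we use the classical efficacy, or weak-signal deflection \cite{kassam}.

\begin{definition}
The \emph{local SINR} of a square-integrable, possibly randomized, complex statistic $T(\bx,\bX_n,\bs)$ is
\[
p\,\frac{|\E[T\,\bx'\bR_U^{-1}\bs]|^2}{\E|T|^2}.
\]
Its supremum over $T$ is denoted by $J_N$, where $N=n+1$.
\end{definition}

The expectation in the numerator is the derivative $\partial/\partial\theta$ of the mean of $T$ at $\theta=0$, taken under the integral sign. For a fixed filter and covariance, the ratio with $T=\bw'\bx$ is the ordinary SINR.

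Write $\bY=[\bx,\bX_n]$ and $\bPsi=\E[\bR_U^{-1}\bY\mid\bY]$.

\begin{lem}\label{lem:fisher}
We have $J_N=\E\|\bPsi\|_F^2/N$. If $j\ge2$ and $0\le n_0\le N-j$ are integers, then
\[
O_{n_0}\le\frac{j}{j-1}J_N.
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:fisher}.\end{proof}

\section{Near-Optimal Shrinkage}\label{sec:optimal}
Put $q=\min(N,p)$, $Q=\max(N,p)$, and $a=Q-q$. Let
\[
\bY=\sum_{i=1}^q\sqrt{\lambda_i}\,\bu_i\bv_i'
\]
be the singular value decomposition of the pooled data. For a bandwidth $h\in(0,1]$, define
\begin{align}
g_i&=\frac a{\lambda_i}+2\sum_{j=1}^q\frac{\lambda_i-\lambda_j+2h^2\lambda_j}{(\lambda_i-\lambda_j)^2+4h^2\lambda_i\lambda_j},\label{eq:g}\\
T_h&=\sum_{i=1}^qg_i\,\bs'\bu_i\bu_i'\bx.\nonumber
\end{align}
The weights $g_i$ regularize Stein's estimates of the inverse eigenvalues \cite{stein}. Smoothing those estimates with a Cauchy-type kernel is an idea of Ledoit and Wolf \cite{lw22}. The particular kernel in \eqref{eq:g} is chosen to yield two exact inequalities. The first is the following.

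\begin{lem}\label{lem:convex}
There are functions $\omega_i(\lambda_1,\dots,\lambda_q)>0$ such that $\bPsi=\sum_i\omega_i\sqrt{\lambda_i}\bu_i\bv_i'$. For every $h\in(0,1]$,
\begin{equation}\label{eq:key}
NJ_N\le\E\sum_i\lambda_i\omega_ig_i.
\end{equation}
If $a\ge1$, then also
\begin{equation}\label{eq:trace}
\frac{NJ_N}{Q}\le\E\sum_i\omega_i=a\,\E\sum_i\frac1{\lambda_i}.
\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{app:convex}.\end{proof}

Inequality \eqref{eq:key} says that $T_h$ responds to a weak target at least as strongly as the optimal statistic does. The second inequality bounds the output noise of $T_h$. It holds for every configuration of sample eigenvalues and follows from the positivity of a Cauchy matrix. Together they give our first theorem.

\begin{thm}\label{thm:stein}
Let $a=|n+1-p|\ge1$, and let $\bR$ be positive definite.
\begin{itemize}
\item[(i)] For $h=a^{-2/3}$, the local SINR of $T_h$ is at least
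\[
\frac{J_N}{1+5a^{-2/3}}.
\]
\item[(ii)] The local SINR of $T_1$ is at least
\[
\frac{J_N}{1+q/Q+1/(aQ)}\ge\frac{J_N}2,
\]
and it equals the left side when $\bR=\bI$.
\end{itemize}
\end{thm}
\begin{proof}See Appendix~\ref{app:stein}.\end{proof}

The statistic needs no noise floor, clutter rank, or condition-number bound. Part (ii) is a 3~dB guarantee at every sample support except $n=p-1$. For $p=352$, the dimension used in \cite{rmh}, and $n=100$, part (i) bounds the loss by $0.52$~dB for every covariance.

\begin{rem}
We have $T_h=\bw'\bx$, with $\bw$ depending only on $\bs$ and $\bY\bY'$. By L\"auter's principle \cite{lauter}, for $n\ge1$ the ratio $|T_h|^2/(\bw'\bY\bY'\bw)$ has the $\mathrm{Beta}(1,n)$ null distribution. Its false-alarm rate can therefore be set exactly. Theorem~\ref{thm:stein} concerns $T_h$ itself and weak signals; we make no claim about detection probability at finite amplitude.
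\end{rem}

\section{Performance Analysis of Optimal and Classical Filters}\label{sec:performance}
\subsection{The Optimal SINR}
For $0<\nu<p$, let $\kappa_\nu>0$ solve $\tr\bR(\bR+\kappa_\nu\bI)^{-1}=\nu$, and let $\kappa_\nu=0$ for $\nu\ge p$. Define
\[
W_\nu=(\nu-p)_+\tr\bR^{-1}+\int_{\kappa_\nu}^\infty\big(\tr(\bR+\kappa\bI)^{-1}\big)^2d\kappa,
\]
with $W_\nu=0$ for $\nu\le0$.

\begin{thm}\label{thm:law}
For every $\bR$ and all integers $n\ge1$ and $k\ge10$,
\[
\frac15\,\frac{W_{n-11}}{n}\le O_n\le\Big(\frac32+\frac Ck\Big)\frac{W_{n+3k}}{n+k}.
\]
The lower bound holds for each of the two quantities in the definition of $O_n$.
\end{thm}
\begin{proof}See Appendices~\ref{app:upper} and \ref{app:lower}.\end{proof}

The quantity $W_n/n$ contains the familiar sample-support rules. For $n>p$, its first term is the RMB value $(1-p/n)\tr\bR^{-1}$. For $\bR=\bI$, it equals the clairvoyant value. For unit white noise plus rank-$r$ clutter whose power tends to infinity, it tends to $(1-r/n)_+(p-r)$, which is the twice-the-rank rule.

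\subsection{Diagonal Loading and Projection}
Let $\bG_\alpha=(\bS_n+\alpha\bI)^{-1}$, and define
\[
L_n=\sup_{\alpha>0}\sigma(\bG_\alpha).
\]
This is a lower bound for the mean SINR of loading at the best nonrandom level, which may depend on the eigenvalues of $\bR$. For $n<p$, let $\bP_n$ be the projector onto the null space of $\bS_n$. The filter $\bP_n\bs$ is that of Hung and Turner \cite{hung}, and it has no parameter.

\begin{thm}\label{thm:loading}
Let $k\ge10$, $|n-p|\ge k$, and $0\le n_0\le n-k$, with $k$ an integer. Put $\rho=\min(n/p,p/n)$. For every $\bR$,
\[
O_{n_0}\le\Big(1+\frac Ck\Big)\Big(1+\log\frac1{1-\rho}\Big)L_n.
\]
If $n<p$, then also
\[
\Big(1-\frac np\Big)O_{n_0}\le\Big(1+\frac Ck\Big)\sigma(\bP_n).
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The second inequality is the RMB rule with $n$ and $p$ exchanged and with the optimal SINR as the reference. The first also covers the critical sample size, since it gives $O_p\le C(1+\log p)L_{p+10}$. In the asymptotic regime of \cite{rmh}, the extra snapshots are unnecessary.

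\begin{cor}\label{cor:asy}
Suppose that $p/n\to\gamma\in(0,1)\cup(1,\infty)$ and that $\bI\preceq\bR\preceq M_0\bI$ for a fixed $M_0$. With $\rho=\min(\gamma,1/\gamma)$,
\[
\limsup\frac{O_n}{L_n}\le1+\log\frac1{1-\rho}.
\]
If $\gamma>1$, then also $\limsup O_n/\sigma(\bP_n)\le1/(1-\rho)$.
\end{cor}
\begin{proof}
Adding a snapshot lowers $\bG_\alpha$ by a rank-one matrix of norm at most $\|\bG_\alpha\|$. We claim that $\E\|\bG_\alpha\|^2=o(\E\tr\bG_\alpha^2)$ uniformly in $\alpha$. For $\gamma>1$ this holds because the top eigenvalue has multiplicity $p-n$. For $\gamma<1$ we have $\E\|\bG_\alpha\|^2=O((n+\alpha)^{-2})$ by \eqref{eq:smallball} below, whereas Jensen's inequality gives $\E\tr\bG_\alpha^2\ge p(M_0n+\alpha)^{-2}$.

Thus the added snapshot decreases the numerator of $\sigma(\bG_\alpha)$ and changes its denominator by a factor $1+o(1)$. Hence $L_{n+k}\le(1+o(1))L_n$ for fixed $k$, and likewise for $\sigma(\bP_n)$. Apply Theorem~\ref{thm:loading} at sample size $n+k$, and then let $k\to\infty$.
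\end{proof}

In this regime, no equivariant filter gains more than a factor of two over tuned loading when $n\le0.63p$ or $n\ge1.59p$. The bound is $2.3$~dB at $\rho=1/2$ and $5.2$~dB at $\rho=0.9$.

\section{Examples}\label{sec:examples}
To show that these gains can occur, we give loading the further advantage of a level chosen with knowledge of both $\bX_n$ and $\bR$:
\[
\bar L_n=\E\sup_{\alpha>0}\frac{(\tr\bG_\alpha)^2}{\tr(\bG_\alpha^2\bR)}\ \ge L_n.
\]

\begin{thm}\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(i)] There is an absolute constant $b_0$ with the following property. Let $b\ge b_0$ be an integer, $p\ge10b$, and $t_j=(j+b)^2$. Then, for every $n$ with $|n-p|\le b$,
\[
\bar L_n\le\frac Cp\qquad\text{and}\qquad O_n\ge\frac{\log(p/b)}{Cp}.
\]
\item[(ii)] Let $p/n\to\rho\in(0,1)$ and $\bR=\diag(t,1,\dots,1)$, where $t=(1-\rho)/(\rho p)$. Then
\[
\limsup\frac{\bar L_n}p\le1\qquad\text{and}\qquad\liminf\frac{O_n}p\ge1+\rho.
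\]
\end{itemize}
Both lower bounds hold for the shrinkage oracle.
\end{thm}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

Taking $b=|n-p|+k+b_0$ in (i) shows that the logarithm in Theorem~\ref{thm:loading} is necessary on both sides of $n=p$, even when loading has its extra snapshots. In particular, $\sup_{\bR}O_p/L_{p+10}$ is of exact order $\log p$. Part (ii) matches the upper bound $1+\rho+\rho^2/2+\cdots$ to first order. At $n\sim2p$, with a slowly growing number of extra snapshots, the largest possible gain over tuned loading is therefore asymptotically between $1.76$ and $2.29$~dB.

\section{Conclusion}\label{sec:conclusion}
For Gaussian interference and a random steering vector, near-optimal weak-signal SINR can be obtained in closed form with no assumption on the spectrum (Theorem~\ref{thm:stein}). Up to a bounded shift in sample size, the optimal mean SINR has an explicit order of magnitude (Theorem~\ref{thm:law}). With the same proviso, its advantage over tuned loading is at most logarithmic, and it is large only when $n/p$ is close to one (Theorems~\ref{thm:loading} and \ref{thm:sharp}).

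We do not know the best exponent in Theorem~\ref{thm:stein}, the best constants in Theorem~\ref{thm:law}, or the best coefficient of the logarithm as $\rho\to1$. Our arguments use Gaussianity and the average over steering vectors in an essential way. They do not cover the non-Gaussian data allowed in \cite{rmh,rmh2}.

\appendices
\section{Proof of Lemma~\ref{lem:fisher}}\label{app:fisher}
Let $\boldsymbol\psi$ be the first column of $\bPsi$. Conditioning gives $\E[T\bx'\bR_U^{-1}\bs]=\E[T\boldsymbol\psi'\bs]$. The columns are exchangeable, so $\E|\boldsymbol\psi'\bs|^2=\E\|\bPsi\|_F^2/(Np)$. Cauchy--Schwarz proves the first claim, with equality for $T=\bs'\boldsymbol\psi$.

For the second claim we estimate output powers from held-out data, as in sample-splitting estimators \cite{lam}. Let $\bY_1$ consist of the first $j$ columns of $\bY$. Compute a filter $\bw$ from $n_0$ of the other columns, and put
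\[
\by=\bw'\bY_1,\quad d=\bw'\bR_U\bw,\quad T_{\bw}=\frac{(\bs'\bw)\,y_1}{\|\by\|^2}.
\]
Condition on everything except $\bY_1$. The entries of $\by$ are then independent $\mathcal{CN}(0,d)$ variables, and $\E[\bx\mid\by]=\bR_U\bw y_1/d$. Hence
\[
\E[T_{\bw}\bx'\bR_U^{-1}\bs]=\frac{|\bw'\bs|^2}{jd},\qquad
\E|T_{\bw}|^2=\frac{|\bw'\bs|^2}{j(j-1)d}.
\]
After averaging, the local SINR of $T_{\bw}$ is $(j-1)/j$ times the mean SINR of $\bw$.

For the oracle, use $T=\sum_iT_{\bu_i}$, with the eigenbasis computed from the same $n_0$ columns. Averaging over $\bs$ removes the cross terms in $\E|T|^2$. The local SINR is therefore $\frac{j-1}j\E\sum_i1/d_i$.

\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}
Write $\cI=NJ_N$. The matrix $-\bPsi$ is the derivative, with respect to $\bar\bY$, of the log-density of $\bY$. It therefore depends only on the law of $\bY$.

We first exchange the roles of $N$ and $p$ when $N<p$. Write $\bY=\bU\bR^{1/2}\bZ$, with $\bZ$ standard Gaussian, and take the polar decomposition $\bZ=\bV\bW^{1/2}$. The matrix $\bC=\bV'\bR\bV$ is independent of $\bW$, and $\bY'\bY=\bW^{1/2}\bC\bW^{1/2}$ has the same eigenvalues as $\bC^{1/2}\bW\bC^{1/2}$. Let $\tilde\bZ$ be an independent copy of $\bZ$. The laws of $\bY$ and $\tilde\bZ\bC^{1/2}$ are unitarily invariant on both sides and induce the same law of singular values, so they coincide.

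Replace $\bY$ by $\bY'$ if $N<p$. In either case we may now assume that $\bY$ is $q\times Q$, and that its columns are independent $\mathcal{CN}(\mathbf0,\bOm^{-1})$ vectors given a random matrix $\bOm$. The law of $\bOm$ is invariant under unitary conjugation, and its eigenvalues lie in a compact subset of $(0,\infty)$.

The density of $\bY$ is proportional to $\exp\ell(\bY\bY')$, where
\[
\ell(\bS)=\log\E\big[(\det\bOm)^Qe^{-\tr\bOm\bS}\big].
\]
This function is smooth, convex, and unitarily invariant. Consequently $\E[\bOm\mid\bY]=\sum_i\omega_i\bu_i\bu_i'$ with $\omega_i=-\partial_i\ell$, where $\partial_i=\partial/\partial\lambda_i$. This gives the form of $\bPsi$. Convexity and symmetry imply
\begin{equation}\label{eq:mono}
\partial_i\omega_i\le0,\qquad(\lambda_i-\lambda_j)(\omega_i-\omega_j)\le0.
\end{equation}

Suppose that $\sum_if_i(\lambda)\bu_i\bu_i'$ is a smooth function of $\bY\bY'$, and that it and its derivative grow at most polynomially. Gaussian integration by parts gives
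\begin{equation}\label{eq:ibp}
\E\sum_i\lambda_i\omega_if_i=\E\dv f.
\end{equation}
Here $\dv f=\sum_{k,l}\partial F_{kl}/\partial Y_{kl}$, with $\bF=\sum_if_i\bu_i\bu_i'\bY$. First-order perturbation of $\bY\bY'$ gives Stein's divergence formula (see \cite{cst} for the complex case). With $\phi_i=\lambda_if_i$, it reads
\begin{align}
\dv f&=\sum_i(Qf_i+\lambda_i\partial_if_i)+\sum_{i<j}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}(f_i-f_j)\nonumber\\
&=\sum_i(af_i+\partial_i\phi_i)+\sum_{i\ne j}\frac{\phi_i-\phi_j}{\lambda_i-\lambda_j}.\label{eq:div}
\end{align}
Take $f=\omega$. By \eqref{eq:mono},
\begin{equation}\label{eq:raw}
\cI\le\E\Big[Q\sum_i\omega_i+\sum_{i<j}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}(\omega_i-\omega_j)\Big],
\end{equation}
and every term of the second sum is nonpositive.

Definition \eqref{eq:g} can be rewritten as
\[
\lambda_ig_i=Q+\sum_jK_{ij},\quad K_{ij}=\frac{\lambda_i^2-\lambda_j^2}{(\lambda_i-\lambda_j)^2+4h^2\lambda_i\lambda_j}.
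\]
Thus $\sum_i\lambda_i\omega_ig_i=Q\sum_i\omega_i+\sum_{i<j}K_{ij}(\omega_i-\omega_j)$. Each $K_{ij}$ is $(\lambda_i+\lambda_j)/(\lambda_i-\lambda_j)$ times a number in $[0,1]$, so \eqref{eq:raw} implies \eqref{eq:key}.

Inequality \eqref{eq:raw} also gives the inequality in \eqref{eq:trace}. The equality there follows from $\E[(\bY\bY')^{-1}\mid\bOm]=\bOm/a$.

\section{Proof of Theorem~\ref{thm:stein}}\label{app:stein}
Put $\zeta=h+\mathrm i\sqrt{1-h^2}$, and define
\[
H_{ij}=\frac1{\zeta\lambda_i+\bar\zeta\lambda_j},\qquad c_i=\sum_jH_{ij}.
\]
Then $g_i=a/\lambda_i+2\re(\zeta c_i)$. The matrix $\bH$ is positive semidefinite, since it is the Gram matrix of the functions $e^{-\zeta\lambda_iu}$ on $u>0$. Set
\begin{align*}
A&=\sum_ia^2/\lambda_i,& B&=\sum_ic_i\ge0,\\
x_0^2&=\sum_i\lambda_i(\re c_i)^2,& y_0^2&=\sum_i\lambda_i(\im c_i)^2,
\end{align*}
with $x_0,y_0\ge0$, and let $D=2(x_0^2-y_0^2)$.

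The divided difference of $u\mapsto\zeta u/(\zeta u+\bar\zeta\lambda_l)$ at $\lambda_i,\lambda_j$ is $\lambda_lH_{il}H_{jl}$. Summing twice its real part over all $i,j,l$ gives $D$. In \eqref{eq:div} the terms with $i=j=l$ must be omitted, because the $l=i$ term of $\lambda_ig_i$ is constant. Each omitted term equals $1/(2h^2\lambda_i)$. Therefore
\begin{align}
\dv g&=\Big(1-\frac1{2a^2h^2}\Big)A+2ahB+D,\label{eq:divg}\\
\sum_i\lambda_ig_i^2&=A+4ahB+4\sum_i\lambda_i(\re\zeta c_i)^2.\label{eq:normg}
\end{align}

Identity \eqref{eq:ibp} holds for $g$. Indeed, $\sum_ig_i\bu_i\bu_i'$ is the gradient, at $\bS=\bY\bY'$, of
\[
a\log\det\bS+\log\big|\det(\zeta\bS\otimes\bI+\bar\zeta\bI\otimes\bS)\big|,
\]
which is smooth on positive-definite matrices. Apply \eqref{eq:ibp} with $\bS+\epsilon\bI$ in place of $\bS$. Both integrands are bounded, uniformly in $\epsilon$, by a multiple of $1+\sum_i1/\lambda_i$. This is integrable for $a\ge1$, so we may let $\epsilon\to0$.

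Write $\Delta=\E\dv g$. Averaging over $\bs$ and over the columns, as in Appendix~\ref{app:fisher}, shows that the local SINR of $T_h$ is
\begin{equation}\label{eq:eff}
\frac{\Delta^2}{N\,\E\sum_i\lambda_ig_i^2}.
\end{equation}
By Lemma~\ref{lem:convex}, $\Delta\ge\cI$.

To bound the denominator, start from the identity
\[
\frac{\lambda_j}{H_{li}}+\frac{\lambda_l}{H_{ij}}-\frac{\lambda_i}{H_{lj}}=2h\lambda_j\lambda_l.
\]
Multiply by $H_{li}H_{ij}H_{lj}$ and sum over all indices. The left side becomes $\sum_i\lambda_i(\bar c_i^2+c_i^2-|c_i|^2)$, so
\[
x_0^2-3y_0^2=2h\sum_{l,j}\lambda_l\lambda_j(\bH^2)_{lj}H_{lj}\ge0
\]
by the Schur product theorem. It follows that $D\ge\frac43x_0^2$ and
\begin{align*}
4\sum_i\lambda_i(\re\zeta c_i)^2&\le4\big(hx_0+\sqrt{1-h^2}\,y_0\big)^2\\
&\le\big(\sqrt3h+\sqrt{1-h^2}\big)^2D\le(1+4h)D.
\end{align*}
Cauchy--Schwarz gives $2aB\le2\sqrt A\,x_0\le A+D$. Hence
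\[
\sum_i\lambda_ig_i^2\le(1+h)A+2ahB+(1+5h)D.
\]
For $h=a^{-2/3}$, the coefficient of $A$ in \eqref{eq:divg} is $1-h/2$, and $(1+5h)(1-h/2)\ge1+h$. Thus $\sum_i\lambda_ig_i^2\le(1+5h)\dv g$ pointwise, and \eqref{eq:eff} proves (i).

For $h=1$ we have $y_0=0$, and \eqref{eq:divg} and \eqref{eq:normg} give
\[
\sum_i\lambda_ig_i^2=2\dv g-(1-a^{-2})A.
\]
Put $\beta=(a-1/a)/Q\in[0,1)$. By \eqref{eq:trace}, the mean of the right side is at most $2\Delta-\beta\cI$. The function $\Delta^2/(2\Delta-\beta\cI)$ increases for $\Delta\ge\cI$. So \eqref{eq:eff} is at least $J_N/(2-\beta)$, which is the bound in (ii). If $\bR=\bI$, then $\omega_i=1$ and $\Delta=\cI=qQ$, and every step is an equality.

\section{Resolvent Inequalities}\label{app:resolvent}
For $\alpha,r\ge0$, define
\[
M(r)=\sum_j\frac1{1+t_jr},\qquad D_\alpha(r)=\alpha r+p-M(r).
\]
Let $r_\nu(\alpha)$ solve $D_\alpha(r)=\nu$. This is the Mar\v cenko--Pastur equation on the negative axis. For $0<\nu<p$ we have $r_\nu(0)=1/\kappa_\nu$, and the substitution $r=1/\kappa$ gives
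\begin{equation}\label{eq:W}
W_\nu=\int_0^{r_\nu(0)}M^2\,dr,\qquad W_p=\int_0^\infty M^2\,dr.
\end{equation}
Nonasymptotic approximations based on this equation appear, for example, in \cite{cm}. We need exact one-sided bounds, which we obtain by shifting $\nu$.

\begin{lem}\label{lem:res}
Let $\bY$ have $N\ge2$ independent $\mathcal{CN}(\mathbf0,\bR)$ columns. For $\alpha>0$, put $\xi=\tr(\bY'\bY+\alpha\bI)^{-1}$ and $\bG=(\bY\bY'+\alpha\bI)^{-1}$. Then
\begin{itemize}
\item[(a)] $\E\xi^j\le r_{N+j}(\alpha)^j$ for every integer $j\ge1$;
\item[(b)] $\E\xi^{-1}\le1/r_{N-1}(\alpha)$;
\item[(c)] $\E\tr\bR\bG\le N/(\alpha r_{N-1}(\alpha))-1$.
\end{itemize}
\end{lem}
\begin{proof}
We may write $\bK=\bY'\bY=\sum_jt_j\bz_j\bz_j'$, with independent standard Gaussian vectors $\bz_j\in\mathbb C^N$. We first show that the ordered eigenvalues of $\bK$ are \emph{associated}, meaning that increasing functions of them have nonnegative covariance.

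Let $V(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$. If $t\bz\bz'$ is added to a Hermitian matrix with distinct eigenvalues $\mu_i$, the new eigenvalues have density
\[
t^{-N}\frac{V(\lambda)}{V(\mu)}\,e^{-\sum_i(\lambda_i-\mu_i)/t}
\]
on $\mu_1<\lambda_1<\dots<\mu_N<\lambda_N$ \cite{fr}. Start from $\epsilon\diag(1,\dots,N)$ and add the $p$ terms in turn. The joint density of all the spectra is a product of $V$ at the last spectrum, the exponential of a linear function, and interlacing indicators. It is therefore log-supermodular, and such densities are associated \cite{kr}. Association persists as $\epsilon\to0$.

(a) Let $\delta=\det(\bK+\alpha\bI)$. Jensen's inequality gives
\[
\frac{\xi^j}{\delta}\le\pi^{-N}\int_{\mathbb C^N}\|\bv\|^{2j}e^{-\bv'(\bK+\alpha\bI)\bv}\,d\bv,
\]
with equality for $j=0$. The exponential has mean $w(\|\bv\|^2)$, where $w(r)=e^{-\alpha r}\prod_l(1+t_lr)^{-1}$. Put $Z_\nu=\int_0^\infty r^{\nu-1}w\,dr$. Both $\xi^j$ and $1/\delta$ are decreasing in the eigenvalues, so
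\[
\E\xi^j\le\frac{\E[\xi^j/\delta]}{\E[1/\delta]}\le\frac{Z_{N+j}}{Z_N}.
\]
Under the density $r^{\nu-1}w/Z_\nu$, integration by parts gives $\E[rD_\alpha(r)]=(\nu+1)\E r$. Since $rD_\alpha(r)$ is convex, $D_\alpha(\E r)\le\nu+1$. That is, $Z_{\nu+1}/Z_\nu\le r_{\nu+1}(\alpha)$, which proves (a).

(b) Write $e^{\alpha z}\prod_l(1+t_lz)=\sum_\nu e_\nu z^\nu$. The Cauchy--Binet formula gives $\E\delta=N!\,e_N$. Differentiating in $\alpha$ gives $\E[\xi\delta]=N!\,e_{N-1}$. Both $1/\xi$ and $\xi\delta$ are increasing in the eigenvalues, so $\E\xi^{-1}\le1/r$, where $r=e_{N-1}/e_N$.

It remains to show that $D_\alpha(r)\ge N-1$. Let $e^{(l)}_\nu$ be the coefficients obtained by omitting the $l$th factor, and put $\varrho_l=e^{(l)}_{N-2}/e^{(l)}_{N-1}$. Differentiating the generating function in $z$ gives
\[
N-1=\alpha\frac{e_{N-2}}{e_{N-1}}+\sum_l\frac{t_l\varrho_l}{1+t_l\varrho_l}.
\]
All these coefficient sequences are log-concave, being convolutions of log-concave sequences. Hence $e_{N-2}/e_{N-1}\le r$. Since $e_\nu=e^{(l)}_\nu+t_le^{(l)}_{\nu-1}$, log-concavity also gives $\varrho_l\le r$. This proves (b).

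(c) Put $c=\alpha\xi=N-\tr\bY'\bG\bY$. Gaussian integration by parts for the field $c^{-1}\bR\bG\bY$ gives
\[
\E\frac{N-c}c=\E\Big[\tr\bR\bG+\frac\alpha{c^2}\tr(\bR\bG^3\bY\bY')\Big].
\]
The last trace is nonnegative, so (c) follows from (b).
\end{proof}

Multiplying (c) by $\alpha$ and letting $\alpha\to0$, we obtain
\begin{equation}\label{eq:tau}
\tau_i:=\E\tr\bR\bP_i\le\frac i{r_{i-1}(0)},\qquad2\le i<p.
\end{equation}
For $a=n-p\ge2$, a white complex Wishart matrix satisfies $\E\bW^{-1}=\bI/a$ and $\E\bW^{-2}=n\bI/(a^3-a)$ \cite{mk}. Letting $\alpha\to0$ in the definition of $L_n$ therefore gives
\begin{equation}\label{eq:smi}
L_n\ge\sigma(\bS_n^{-1})=\frac{a^2-1}{an}\tr\bR^{-1}.
\end{equation}

\section{Proof of Theorem~\ref{thm:loading} and of the Upper Bound in Theorem~\ref{thm:law}}\label{app:upper}
Use the notation of Lemma~\ref{lem:convex}, with $a\ge1$, and put $m=m(\alpha)=\sum_{i\le q}(\lambda_i+\alpha)^{-1}$. Apply \eqref{eq:key} with $h=1$, together with
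\[
\frac2{\lambda_i+\lambda_j}\le\int_0^\infty\frac{d\alpha}{(\lambda_i+\alpha)(\lambda_j+\alpha)}.
\]
This gives
\[
\cI\le a\,\E\sum_i\omega_i+\int_0^\infty\E\sum_i\lambda_i\omega_i\frac m{\lambda_i+\alpha}\,d\alpha.
\]
For $f_i=m/(\lambda_i+\alpha)$, formula \eqref{eq:div} yields $\dv f=m^2(a+\alpha m)-\sum_i\lambda_i(\lambda_i+\alpha)^{-3}$. By \eqref{eq:ibp} and \eqref{eq:trace},
\begin{equation}\label{eq:master}
\cI\le a^2\E m(0)+\int_0^\infty\E[m^2(a+\alpha m)]\,d\alpha.
\end{equation}

Now assume the hypotheses of Theorem~\ref{thm:loading}, and redefine $a=|n-p|\ge k$. Below, $\epsilon$ denotes nonnegative quantities bounded by $C/k$. Take $N=n-4$ if $n<p$, and $N=n$ if $n>p$. In both cases, Lemma~\ref{lem:fisher} gives
\begin{equation}\label{eq:reduce}
O_{n_0}\le(1+\epsilon)\cI/n.
\end{equation}
We will prove that
\begin{equation}\label{eq:goal}
\frac{\cI}{1+\epsilon}\le\min\Big\{nL_n\Big(1+\log\frac1{1-\rho}\Big),\ \frac32W_n\Big\}.
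\end{equation}
The link with loading is the inequality
\[
(\E\tr\bG_\alpha)^2\le L_n\E\tr\bR\bG_\alpha^2=-L_n\frac d{d\alpha}\E\tr\bR\bG_\alpha.
\]
Integrating it and using Lemma~\ref{lem:res}(c), we get
\begin{equation}\label{eq:tail}
\int_\alpha^\infty(\E\tr\bG_u)^2du\le L_n\Big(\frac n{\alpha r_{n-1}(\alpha)}-1\Big).
\end{equation}

\subsection{The Case $n<p$}
Put $r=r_{n-1}(\alpha)$, $\bar r=r_{n-1}(0)$, and $c=\alpha r$. As $\alpha$ increases, $r$ decreases from $\bar r$ to $0$, and $c$ increases from $0$ to $n-1$. Here $m=\xi$ and $N+3=n-1$, so Lemma~\ref{lem:res}(a) gives $\E m^j\le r^j$ for $j\le3$. Using \eqref{eq:master} with $a+4$ in place of $a$, we obtain $\cI\le(1+4/a)^2\Lambda$, where
\[
\Lambda=a^2\bar r+\int_0^\infty r^2(a+c)\,d\alpha.
\]

By Lemma~\ref{lem:res}(b) and Jensen's inequality, $\E\tr\bG_\alpha\ge(a+c)/\alpha$. Hence \eqref{eq:tail} gives
\[
\Phi(\alpha):=\int_\alpha^\infty\frac{(a+c(u))^2}{u^2}\,du\le L_n\Big(\frac nc-1\Big).
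\]
Since $c\,\Phi(\alpha)\ge a^2r$, letting $\alpha\to0$ shows that $a^2\bar r\le nL_n$. Put $\chi(c)=c^2/(a+c)$. Fubini's theorem and integration by parts give
\begin{align*}
\int_0^\infty r^2(a+c)\,d\alpha&=\int\Phi\,d\chi(c)\\
&\le L_n\int_0^n\Big(\frac nc-1\Big)d\chi(c)\\
&=nL_n\int_0^n\frac{dc}{a+c}=nL_n\log\frac pa.
\end{align*}
Thus $\Lambda\le nL_n(1+\log(p/a))$.

Next, $r^2d\alpha=r\,dc-c\,dr$ and $M(r)=a+c+1$. Changing variables and integrating by parts, we find
\[
\Lambda=\int_0^{\bar r}\Big[\frac{a^2}2+\frac{(a+c)^2}2+(a+c)c\Big]dr\le\frac32W_{n-1}.
\]
This proves \eqref{eq:goal} for $n<p$.

Finally, \eqref{eq:trace} gives $\cI\le p(a+4)\bar r$, and \eqref{eq:tau} gives $\sigma(\bP_n)=a^2/\tau_n\ge a^2\bar r/n$. With \eqref{eq:reduce}, these prove the second inequality of Theorem~\ref{thm:loading}.

\subsection{The Case $n>p$}
Now $m=\tr\bG_\alpha$. The density of $\bS=\bS_n$ is proportional to $(\det\bS)^ae^{-\tr\bR^{-1}\bS}$. The Brascamp--Lieb inequality \cite{bl} bounds a variance by the mean squared gradient, measured with the inverse Hessian of the negative log-density. Here it reads
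\[
\operatorname{Var}f(\bS)\le a^{-1}\E\tr(\bS\nabla f\,\bS\nabla f).
\]
Since $\tr\bS^2\bG_\alpha^4\le m^2$, we obtain $\operatorname{Var}(m^j)\le j^2\E m^{2j}/a$. The cases $j=1,2$ give $(\E m^4)^{1/4}\le(1+\epsilon)\bar m$, where $\bar m=\E m$. Put $c=a+\alpha\bar m$, which increases from $a$ to $n$. Then \eqref{eq:master} becomes
\begin{equation}\label{eq:big}
\cI\le a\tr\bR^{-1}+(1+\epsilon)\int_0^\infty\bar m^2c\,d\alpha.
\end{equation}

By Lemma~\ref{lem:res}(a), $c=\alpha\E\xi\le\alpha r_{n+1}(\alpha)\le\alpha r_{n-1}(\alpha)+2$. As $c\ge a$, inequality \eqref{eq:tail} gives
\[
\Phi(\alpha):=\int_\alpha^\infty\bar m(u)^2du\le L_n\big((1+\epsilon)n/c-1\big).
\]
Consequently,
\begin{align*}
\int_0^\infty\bar m^2c\,d\alpha&=a\Phi(0)+\int\Phi\,dc\\
&\le nL_n\big(\epsilon+(1+\epsilon)\log(n/a)\big).
\end{align*}
Together with \eqref{eq:smi} and \eqref{eq:big}, this proves the first bound in \eqref{eq:goal}.

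For the second bound, put $\mu=\alpha\bar m=c-a$ and $r=c/\alpha=\E\xi$. The latter decreases from $\infty$ to $0$, and
\[
\bar m^2c\,d\alpha=-\mu^2dr+\frac{\mu^2r}{c}\,d\mu.
\]
Use $\mu\le c$ and integrate by parts. Since $r\mu^2$ vanishes at both ends,
\[
\int_0^\infty\bar m^2c\,d\alpha\le\frac32\int_0^\infty\mu^2dr.
\]
The inequality $D_\alpha(r)\le n+1$ says that $\mu\le M(r)+1$. Also, \eqref{eq:ibp} with $f_i=1/(\lambda_i+\alpha)$ gives
\[
\mu r=\bar mc\le\E[m(a+\alpha m)]\le\E\sum_i\omega_i=\tr\bR^{-1}.
\]
Thus $\mu\le M(r)+\min\{1,\tr\bR^{-1}/r\}$. For every $\eta>0$ it follows that
\[
\int_0^\infty\mu^2dr\le(1+\eta)W_p+2(1+1/\eta)\tr\bR^{-1}.
\]
Taking $\eta=6/(a-6)$ and substituting in \eqref{eq:big} completes the proof of \eqref{eq:goal}.

Inequalities \eqref{eq:reduce} and \eqref{eq:goal} prove Theorem~\ref{thm:loading}. For the upper bound in Theorem~\ref{thm:law}, apply them at a sample size in $[n+k,n+3k]$ that differs from $p$ by at least $k$, and use the monotonicity of $W_\nu$.

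\section{Proof of the Lower Bound in Theorem~\ref{thm:law}}\label{app:lower}
Let $l=\min(n,p-4)$, and suppose first that $l\ge2$. Let $\bP_i$ be the null-space projector of the first $i$ snapshots, with $\bP_0=\bI$. Put $\delta_i=\tau_{i-1}-\tau_i>0$, and define
\[
\bA=\sum_{i=1}^l\frac{\bP_{i-1}-\bP_i}{\delta_i}+\frac{p-l}{\tau_l}\bP_l.
\]
These projectors are mutually orthogonal, so
\[
\E\tr\bA=\E\tr\bA^2\bR=\Sigma:=\sum_{i=1}^l\frac1{\delta_i}+\frac{(p-l)^2}{\tau_l}.
\]
We turn $\bA$ into a shrinkage rule by Haar averaging, in the spirit of \cite{mts}. Let $\bar\bA$ be the average of $\bA(\bX_n\bV)$ over $n\times n$ unitary matrices $\bV$. It is an equivariant function of $\bS_n$, so it is scalar on each eigenspace. By convexity, $\sigma(\bar\bA)\ge\Sigma$.

As in the Hardy--Knopp inequality for harmonic means, Cauchy--Schwarz gives
\[
\frac{(p-i+3)^2}{\tau_{i-1}}\le\frac{(p-i+1)^2}{\tau_i}+\frac4{\delta_i}.
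\]
Sum over $i$, and note that $4j^2-(j+1)^2\ge(j+2)^2$ for $j=p-l\ge4$. We obtain
\[
4\Sigma\ge\frac{(p-l+2)^2}{\tau_l}+\sum_{i=2}^{l-1}\frac{2(p-i)+3}{\tau_i}.
\]
Write $r_i=r_i(0)$, with $r_i=0$ for $i\le0$. By \eqref{eq:tau} and summation by parts,
\[
4n\Sigma\ge\sum_{i=1}^{l-1}(p-i+1)^2(r_i-r_{i-1})\ge W_{l-1}.
\]
The last step uses \eqref{eq:W} and the bound $M\le p-i+1$ on $[r_{i-1},r_i]$. Hence $4nO_n\ge W_{l-1}$, which is trivial if $l\le1$. This proves the claim when $\nu:=n-11\le p-5$.

Otherwise $n\ge p+7$. For $r\ge r_{p-5}$ we have $M(r)\le\min\{5,\tr\bR^{-1}/r\}$, and $r_\nu\le\tr\bR^{-1}/(p-\nu)$ if $\nu<p$. Integration gives
\[
W_\nu\le W_{p-5}+(\nu-p+10)\tr\bR^{-1}.
\]
The first term is at most $4nO_n$. The second equals $(n-p-1)\tr\bR^{-1}$, which is at most $nO_n$ by \eqref{eq:smi}. All the lower bounds used here have the form $\sigma(\cdot)$, so they apply to both quantities defining $O_n$.

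\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
We use two standard facts about an $N\times k$ standard Gaussian matrix $\bZ$. Its norm has $L^j$ norm at most $C(\sqrt N+\sqrt k+\sqrt j)$. If $k/N\le\gamma_0<1$, its least singular value satisfies
\begin{equation}\label{eq:smallball}
\Pr\big[s_{\min}(\bZ)\le u\sqrt N\big]\le(C_{\gamma_0}u)^{N-k+1}
\end{equation}
for all $u>0$; see \cite{cd}.

\subsection{Part (i)}
Take $b_0\ge100$. If $6b\le u\le p$, then $M(u^{-2})\ge(u-b-1)/2\ge u/5\ge b+11$. Since $n-11\ge p-b-11$, formula \eqref{eq:W} gives
\[
W_{n-11}\ge\int_{p^{-2}}^{(6b)^{-2}}\frac{dr}{25r}=\frac2{25}\log\frac p{6b}.
\]
The lower bound for the oracle follows from Theorem~\ref{thm:law}.

For the upper bound, take $\bR$ diagonal. Append $k=p+2b-n\in[b,3b]$ fresh snapshots $\tilde\bX$ to form $\bY=[\bX_n,\tilde\bX]$, with $N=p+2b$ columns. Let $\lambda_1\le\dots\le\lambda_p$ be the nonzero eigenvalues of $\bY'\bY$. In a uniformly chosen eigenbasis of $\bY'\bY$, the last $k$ coordinate vectors form a Haar $N\times k$ frame $\bV$, independent of the eigenvalues. Let $\bv_i$ be its row corresponding to $\lambda_i$. Let $\bV_i$ consist of $\bv_1,\dots,\bv_i$ and the $2b$ rows of the null space.

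Put $\bG=\bG_\alpha$, $\bG_+=(\bY\bY'+\alpha\bI)^{-1}$, $m=\tr\bG_+$, and
\begin{align*}
e&=\|\bG_+\tilde\bX\|_F^2=\sum_i\frac{\|\bv_i\|^2\lambda_i}{(\lambda_i+\alpha)^2},\\
\beta&=\|(\bI+\tilde\bX'\bG\tilde\bX)^{-1}\|=\Big\|\bV'\diag\Big(\frac\alpha{\lambda+\alpha}\Big)\bV\Big\|.
\end{align*}
The diagonal matrix here includes the zero eigenvalues. The resolvent identity gives
\[
\sqrt e\le\beta\|\bG\tilde\bX\|_F,\qquad\tr\bG\le m+\sqrt e\,\|\bG\tilde\bX\|_F.
\]
Moreover, $\E[\|\bG\tilde\bX\|_F^2\mid\bX_n]=k\tr\bG^2\bR$. By Jensen's inequality,
\begin{equation}\label{eq:barL}
\bar L_n\le2k\,\E\sup_\alpha\big(m^2\beta^2/e+e\big).
\end{equation}
Since $\tr\bR^{-1}\le1/b$, we have $\E\sup_\alpha e\le k/(2Nb^2)$. The second term therefore contributes at most $9/N$.

Let $\Theta\ge1$ be the least number such that
\begin{align*}
\sum_{l>i}\frac1{\lambda_l}&\le\frac\Theta{(i+b)^2},&\lambda_i&\le\Theta(i+b)^3,\\
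\|\bV_i\|^2&\le\frac{\Theta(i+b)}p,&\sum_{i/2<l\le i}\|\bv_l\|^2&\ge\frac{ik}{\Theta p}
\end{align*}
for $1\le i\le p$, the first inequality also holding for $i=0$. We claim that the least constant in each inequality at index $i$ has $L^{c_0(i+b)}$ norm at most $C$, for an absolute $c_0>0$.

For the first inequality, delete the first $i$ rows of $\bY$. By interlacing, the sum is at most the trace of the inverse of the remaining Wishart matrix. Its diagonal entries are distributed as $1/(t_j\Gamma)$, where $\Gamma$ is gamma with shape $2b+i+1$. Now use Minkowski's inequality and $\sum_{j>i}1/t_j\le1/(i+b)$.

For the second, restrict $\bY'\bY$ to the kernel of the last $p-i$ rows of $\bY$. The min-max principle bounds $\lambda_i$ by $t_i$ times the squared norm of an $i\times(2b+i)$ standard Gaussian matrix.

For the last two, write $\bV=\bZ(\bZ'\bZ)^{-1/2}$ and note that $k\le N/4$. Then $\|\bV_i\|$ is at most the norm of a $(2b+i)\times k$ Gaussian matrix divided by $s_{\min}(\bZ)$. The last sum is at least a gamma variable of shape $\lceil i/2\rceil k$ divided by $\|\bZ\|^2$. The two Gaussian facts and H\"older's inequality finish the claim.

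Markov's inequality now gives $\Pr[\Theta>u]\le4\sum_{i\ge0}(C/u)^{c_0(i+b)}$. Hence $\E\Theta^8\le C$ if $b_0$ is large enough.

The first inequality, at $i=\lfloor l/2\rfloor$, implies $\lambda_l\ge l^3/(8\Theta)$. Given $\alpha$, let $j=\min\{p,\max\{b,\lceil\alpha^{1/3}\rceil\}\}$. Split the sum defining $m$ at $j$, and split the rows of $\bV$ beyond $j$ into dyadic blocks. In $e$, keep only the indices in $(j/2,j]$. This gives
\[
m\le\frac{C\Theta j}{j^3+\alpha},\quad\beta\le\frac{C\Theta^2j}p,\quad e\ge\frac{j^4k}{C\Theta^2p(j^3+\alpha)^2}.
\]
Thus $km^2\beta^2/e\le C\Theta^8/p$ for all $\alpha$, and \eqref{eq:barL} proves (i).

\subsection{Part (ii)}
Write $\bS_n=\bR^{1/2}\bW\bR^{1/2}$, $a=n-p$, and $w=\rho/(1-\rho)$, so that $1/t=pw$. Limits below are in probability. The eigenvalues of $\bW$ are of order $n$. The normalized trace and the first diagonal entry of $a\bW^{-1}$ tend to $1$, and those of $a^2\bW^{-2}$ tend to $1/(1-\rho)$.

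Suppose that $\alpha\ge\sqrt p$. Then $(\bG_\alpha)_{11}\le1/\alpha$ is uniformly negligible compared with $\sum_{j>1}(\bG_\alpha)_{jj}\ge(p-1)/(\|\bS_n\|+\alpha)$. The square of this sum is at most $p\tr\bG_\alpha^2\bR$. The ratio defining $\bar L_n$ is therefore at most $p(1+o(1))$.

Suppose that $\alpha\le\sqrt p$, and let $\bB=(\bW+\alpha\bR^{-1})^{-1}$. Then $\tr\bG_\alpha=\tr\bR^{-1}\bB$ and $\tr\bG_\alpha^2\bR=\tr\bR^{-1}\bB^2$. The matrix $\bB$ differs from $(\bW+\alpha\bI)^{-1}$ by a rank-one matrix of norm $O(1/n)$. Also, $\bB\be_1=\eta(\bW+\alpha\bI)^{-1}\be_1$ for some $\eta\in(0,1]$. Uniformly in $\alpha$, the ratio equals
\[
p(1-\rho)\frac{(1+w\eta)^2}{1+w\eta^2}(1+o(1))\le p(1+o(1)),
\]
by Cauchy--Schwarz. The ratio never exceeds $\tr\bR^{-1}=O(p)$, so $\limsup\bar L_n/p\le1$.

Finally, $at\,\bS_n^{-1}-\be_1\be_1'\to0$ in norm. The least eigenvalue of $\bS_n$ is thus $\lambda_1=at(1+o(1))$, and its eigenvector can be chosen with $\bu_1-\be_1\to0$. Therefore
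\[
d_1=\lambda_1^2\|\bW^{-1}\bR^{-1/2}\bu_1\|^2=\frac{t}{1-\rho}(1+o(1)),
\]
so $1/d_1=p\rho(1+o(1))$. For large $p$, every other $d_i$ is at most $1$. Fatou's lemma gives $\liminf p^{-1}\E\sum_i1/d_i\ge1+\rho$.

\end{document}
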